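\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lin}{span}

\title[Short descriptions for MOMILP]{Finding short descriptions of efficient
sets in multiobjective linear programming with a fixed number of integer
variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multiple objective optimization, mixed integer programming,
output-sensitive complexity, geometry of numbers}
\subjclass[2020]{90C29, 90C11, 90C60, 52C07}

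\begin{document}

\begin{abstract}
This paper studies bounded multiobjective linear programs with a fixed number
of integer variables and arbitrarily many continuous variables and objectives.
We describe the efficient set as a union of affine images of mixed integer sets
of fixed dimension. Such a description need not be short. We prove that if one
of length $\sigma$ exists, then one in a larger fixed dimension can be computed
in time polynomial in $\sigma$ and the input length. The same bound holds for
optimizing a linear function over the nondominated solutions, and for the delay
in listing their integer parts. Unless P$=$NP, $\sigma$ cannot be omitted from
these last two bounds. In addition, for a fixed number of objectives and any
number of integer variables, we compute the efficient set with a number of mixed
integer feasibility problems that is polynomial in the input length and in the
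shortest explicit list of solutions that spans this set.
\end{abstract}

\maketitle

\section*{Introduction}

The lattice points of a polytope of fixed dimension may be exponentially many,
but Barvinok \cite{barvinok94} showed that a short formula for all of them can
be found in polynomial time. Barvinok and Woods \cite{bw03} did the same for
their projections. De Loera, Hemmecke and K\"oppe \cite{dhk09} applied these
results to multiobjective integer linear programs. When the numbers of variables
and of objectives are fixed, they encode all nondominated solutions in
polynomial time and list them with polynomial delay. Blanco and Puerto
\cite{bp07} showed that the number of objectives need not be fixed.

These results are the multiobjective counterpart of Lenstra's theorem
\cite{lenstra83}, but only of its pure integer case. Lenstra also allows any
number of continuous variables, as is needed whenever a few discrete decisions
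govern a large linear model. The goal of this paper is to obtain the
multiobjective counterpart of the whole theorem.

A bound in the input length alone is no longer possible, since a biobjective
linear program can have exponentially many efficient vertices \cite{murty80}.
The question is whether a simple efficient set can always be found quickly. One
cannot do this by solving the linear problem of each integer vector and merging
the answers. One of those answers may be exponentially large and almost entirely
dominated. An efficient set that is a single segment may need exponentially many
integer vectors. Finally, as in the pure case, an efficient set with
exponentially many components may have a short formula, and then we would like
to find the formula without visiting the components.

Output-sensitive algorithms are known for some parts of the problem. For a fixed
number of objectives, B\"okler and Mutzel \cite{bm15} list the efficient
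vertices of a linear program in output-polynomial time. B\"okler, Parragh, Sinnl
and Tricoire \cite{bpst24} compute the convex hull of the region dominated by a
mixed integer program, which determines only supported points. For two
objectives, Perini, Boland, Pecin and Savelsbergh \cite{pbps20} find the entire
efficient set and bound the number of subproblems in terms of its segments.
There are exact methods for more objectives, such as \cite{rt19}, but we know of
no output-polynomial bound for them. Nor do we know of a bound in terms of a
compressed output when the number of continuous variables is not fixed.

We call a \emph{description of order $r$} a finite union of sets
$\varphi(R\cap(\Z^a\times\R^b))$, where $R$ is a bounded, partially open
polyhedron, $\varphi$ is affine and $a+b\le r$. Explicit lists of points,
segments and polygons are special cases. Our main result, Theorem
\ref{theo:main}, implies the following.

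\medskip
\noindent\emph{Fix $n$ and $r$. Consider a bounded multiobjective linear program
of length $L$ with $n$ integer variables and any number of continuous variables
and objectives. If its efficient set has a description of order $r$ and length
$\sigma$, then a description of order depending only on $n$ and $r$ can be
computed in time polynomial in $L+\sigma$.}
\medskip

The algorithm is not given $\sigma$. The proof is organized around
\emph{kernels}, which are sets of feasible solutions whose convex hull can
replace the feasible region without changing the efficient set. We show that a
short description forces a small kernel to exist, that a small kernel can be
found, and that boundedly many objectives can be treated at a time.

Several ideas come from earlier work. We group lattice points by the magnitudes
of their slacks, as in \cite{hl83,chkm92}, and enlarge the groups to
parallelepipeds, as Goemans and Rothvoss do \cite{gr20}. Related arguments have
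been used for nonconvex integer problems in \cite{hg24,ah26}. In our setting the
relevant polytope is unknown, and we work from counterexamples in the manner of
Angluin \cite{angluin88}. The reduction of the objectives adapts the parity
argument of Doignon, Bell and Scarf \cite{doignon73,bell77,scarf77}.

Section \ref{sec:tools} collects the facts on lattice points that we use, and
Section \ref{sec:problem} presents the problem and the solution concepts.
Section \ref{sec:small} proves that small kernels exist. Section
\ref{sec:algorithm} gives an algorithm that finds one for a fixed number of
objectives, and a variant for any number of integer variables. Section
\ref{sec:many} removes the restriction on the objectives and proves the main
theorem. Section \ref{sec:limits} discusses its limits.

\section{Lattice points in fixed dimension}\label{sec:tools}

All polyhedra and maps are rational, and \emph{size} means binary encoding
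length. Constants and polynomials may depend on the quantities declared fixed. A
polyhedron is \emph{partially open} if some of its inequalities may be strict.
Inequalities between vectors, weak or strict, hold in every coordinate.

We use the following standard facts (see \cite{schrijver86} for the size
estimates). In fixed dimension, a hyperplane arrangement has polynomially many
relatively open cells, and cells, convex hulls and projections can be computed
in polynomial time. In any dimension, the convex hull of points of size at most
$\ell$ is defined by inequalities of size $\poly(\ell)$ each, \emph{however many
points there are}. The same kind of bound holds for the vertices of a
polyhedron, and for the inequalities of its projections.

\begin{theo}[Lenstra \cite{lenstra83}]\label{theo:lenstra}
If the number of integer variables is fixed, one can solve a mixed integer
linear system, or find that it has no solution, in polynomial time. Strict
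inequalities are allowed.
\end{theo}

\begin{theo}[Kannan \cite{kannan92}; Theorem 4.1 and the proof of Theorem 4.2
in \cite{es08}]\label{theo:kannan}
Fix $n$ and $p$. There are a constant $s$ and a polynomial time algorithm which,
given polytopes $K\subset\R^{n+p}$ and $B\subset\R^p$, computes bounded,
partially open polyhedra $N_1,\dots,N_t\subset\R^{p+s}$ with the following
property. For $\zeta\in B$, there is no $x\in\Z^n$ with $(x,\zeta)\in K$ if and
only if $(\zeta,u)\in N_i$ for some $i$ and some $u\in\Z^s$.
\end{theo}

Boundedness is not stated in \cite{es08}, but it can be imposed. After adding
the constraint $\zeta\in B$, write a point of $N_i$ as $v+\sum\mu_jg_j$. Here
$v$ lies in a bounded part of the closure of $N_i$, and the $g_j$ are integer
recession directions of polynomial size, which vanish on the coordinates
$\zeta$. Reducing each positive $\mu_j$ modulo $1$ into $(0,1]$ preserves
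$\zeta$, the integrality of $u$ and all strict inequalities.

The next lemma is the basic step of Lenstra's algorithm, in the form that we
need.

\begin{lemma}\label{lemma:flat}
Fix positive integers $N$ and $\mu$. There is an integer $\omega$ with the
following property. Let $\Sigma\subset\R^N$ be a nonempty polytope whose
vertices have size at most $\ell$. Then there exists, with size $\poly(\ell)$,
either
\begin{enumerate}
\item a point $u\in\Sigma\cap\Z^N$ and a basis $b_1,\dots,b_N$ of $\Z^N$ with
$u+\mu b_j\in\Sigma$ for all $j$, or
\item a linear form $f$ with $f(\Z^N)=\Z$ and $\max_\Sigma f-\min_\Sigma
f\le\omega$.
\end{enumerate}
If $\Sigma$ is given as a projection of a polytope of any dimension, one of them
can be found in polynomial time.
\end{lemma}

\begin{proof}
By linear optimization over $\Sigma$, find either a hyperplane containing
$\Sigma$, which gives (2), or affinely independent vertices $q_0,\dots,q_N$.
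While some vertex has a barycentric coordinate of absolute value greater than
$2$, exchange it with the corresponding $q_i$. The volume of the simplex more
than doubles, so there are $O(\ell)$ exchanges.

Use the Euclidean norm in which the final vectors $q_i-q_0$ are orthonormal.
Then $\Sigma$ has diameter at most a constant $\kappa_1$, and it contains the
ball of constant radius $\kappa_2$ about the barycenter of the simplex. Basis
reduction \cite{lll82} gives a basis $b_j$ of $\Z^N$ whose dual basis $f_j$
satisfies $|f_j(h)|\,\|b_j\|\le\kappa_3\|h\|$ for all $h$, with $\kappa_3$
constant. If $\|b_j\|\le\kappa_2/(N+\mu)$ for all $j$, rounding the barycenter
in this basis gives (1). Otherwise some $f_j$ varies by at most
$\kappa_1\kappa_3(N+\mu)/\kappa_2$ on $\Sigma$.
\end{proof}

In case (2) we can repeat the argument in each of the at most $\omega+1$
hyperplanes $f=j$, $j\in\Z$, that meet $\Sigma$. Induction on $N$ gives the
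following.

\begin{coro}\label{coro:flats}
Fix $N$ and $\mu$, and let $\Sigma\subset\R^N$ be given as a projection of a
polytope. In polynomial time one can compute a bounded number of tuples
$(u;b_1,\dots,b_e)$ of integer vectors, $0\le e\le N$, such that $u$ and all
$u+\mu b_j$ lie in $\Sigma$, and the affine spaces $u+\lin(b_1,\dots,b_e)$ cover
$\Sigma\cap\Z^N$.
\end{coro}

For points $p_0,\dots,p_s$ and a positive integer $c$, put
\[
\Pi_c(p_0,\dots,p_s)=\Big\{p_0+\sum_{i=1}^s\lambda_i(p_i-p_0):
|\lambda_i|\le c\Big\}.
\]
This set is the convex hull of its \emph{corners}, the points with all
$\lambda_i=\pm c$. The following argument is taken from \cite{hl83,chkm92,gr20}.

\begin{lemma}\label{lemma:classes}
Fix $N\ge1$. The lattice points of a polytope $R\subset\R^N$ of size $\ell$ can
be partitioned into $\poly(\ell)$ classes such that
$\Pi_3(p_0,\dots,p_s)\subseteq R$ whenever $s\le N$ and $p_0,\dots,p_s$ lie in
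one class.
\end{lemma}

\begin{proof}
Define $R$ by integer inequalities and put $\alpha=1+1/(3N)$. At a lattice point
of $R$, each slack is zero or lies in one of $\poly(\ell)$ intervals
$[\alpha^j,\alpha^{j+1})$, $j\ge0$. Group the points for which these
alternatives agree in every inequality. The groups are separated by an
arrangement of $\poly(\ell)$ hyperplanes, so there are $\poly(\ell)$ of them. A
slack that vanishes on a class vanishes on $\Pi_3$. A slack that lies in
$[\alpha^j,\alpha^{j+1})$ on a class is at least
$\alpha^j-3N(\alpha-1)\alpha^j=0$ on $\Pi_3$.
\end{proof}

\begin{lemma}\label{lemma:grid}
Fix $N$. There is an integer $c$ with the following property. If a bounded set
in $\R^N$ has nonempty interior and is a Boolean combination of finitely many
halfspaces of size at most $\ell$ each, then it meets $2^{-c\ell}\Z^N$.
\end{lemma}

\begin{proof}
The set contains a bounded open cell of the arrangement. Hence it contains the
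interior of a simplex whose vertices have size $O(\ell)$, and thus a ball of
radius $2^{-O(\ell)}$.
\end{proof}

\section{Multiobjective mixed integer problems}\label{sec:problem}

A multiobjective mixed integer linear program (MOMILP) has the form
\begin{equation}\label{eq:problem}
\max\ Cw=(c_1w,\dots,c_kw)\qquad\text{s.t.}\quad
w=(x,y)\in F:=P\cap(\Z^n\times\R^d).
\end{equation}
Here $C$ is an integer matrix and $P$ is a polytope given by integer
inequalities. We denote the size of the input by $L$. We assume that
$F\ne\emptyset$, and that $n\ge1$, adding a variable fixed at zero if necessary.
We call $x$ the \emph{integer part} of $w$ and $Cw$ its \emph{value}. The
feasible solutions with a given integer part form a \emph{slice}, and the
vertices of the slices are the \emph{basic solutions}. These have size
$\poly(L)$. Every feasible solution is a convex combination of at most $d+1$
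basic solutions of its slice, and for a rational solution these can be found in
polynomial time.

We follow the terminology of \cite{bp07}. A vector $z'$ \emph{dominates} $z$ if
$z'\ge z$ and $z'\ne z$. A solution $w\in F$ is \emph{nondominated} if no value
of a feasible solution dominates $Cw$, and then $Cw$ is \emph{efficient}. We
write $X_E$ for the set of nondominated solutions and $Y_E$ for the set of
efficient points. Since $F$ is compact, every value lies below an efficient
point.

The values of a slice, and the points that they dominate, are projections of
linear systems of size $\poly(L)$. So $Y_E$ is a union of cells of a finite
arrangement of hyperplanes of size $\poly(L)$ each. The largest dimension of
these cells is denoted by $\dim Y_E$. It is at most $\min\{d,k-1\}$.

\begin{defi}
A \emph{description of order $r$} of a set $Y\subset\R^k$ is a finite list of
bounded, partially open polyhedra $R_j\subset\R^{a_j+b_j}$, with $a_j+b_j\le r$,
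and affine maps $\varphi_j$, such that
\[
Y=\bigcup_j\varphi_j\big(R_j\cap(\Z^{a_j}\times\R^{b_j})\big).
\]
We denote by $\sigma_r$ the least size of a description of order $r$ of $Y_E$,
with $\sigma_r=\infty$ if there is none.
\end{defi}

A description concerns the objective space only, and need not be related to the
variables of \eqref{eq:problem}. Note that $\sigma_r<\infty$ implies $\dim
Y_E\le r$.

\begin{defi}
A finite set $V\subseteq F$ is a \emph{kernel} if every efficient point is the
value of a point of $F\cap\conv V$. It is an \emph{explicit kernel} if every
efficient point is the value of a convex combination of points of $V$ that have
the same integer part. We denote the least cardinalities of such sets by $\tau$
and $\tau_0$, respectively.
\end{defi}

The usual output of an exact method is a list of polytopes, each attained by one
integer vector. The number of vertices in such a list is at least $\tau_0$, and
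$\tau_0\ge\tau$. The gap can be exponential. Let $x\in\{0,\dots,m\}$ and
$y\in[0,1]$. For the objectives $\pm(2x+y)$, the efficient set has $m+1$
components. For the objectives $\pm(x+y)$ it is one segment, but all $m+1$
integer parts are needed. In both cases $\tau_0>m$, whereas $\tau\le4$ and
$\sigma_2=O(\log m)$.

For one objective, $\tau=1$. For a linear program, $\tau$ is the number of
efficient vertices of $C(P)$. For $d=0$, the vertices of the integer hull form a
kernel, so $\tau\le\poly(L)$ when $n$ is fixed \cite{chkm92}.

\section{A small kernel for the entire efficient set}\label{sec:small}

In this section we prove that a short description forces a small kernel. The
main point is a covering lemma whose bound does not depend on the number of
facets of the convex set involved.

\begin{lemma}\label{lemma:cover}
Fix $r$ and $n$. Let $R\subset\R^r$ be a polytope of size at most $\ell$, and
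let $K\subseteq[-2^\ell,2^\ell]^{r+n}$ be convex. Assume that for every $t\in
R\cap\Z^r$ there is $x\in\Z^n$ with $(t,x)\in K$. Then the convex hull of some
$\poly(\ell)$ lattice points of $K$ has the same property.
\end{lemma}

\begin{proof}
We may assume that $r\ge1$ and $R\cap\Z^r\ne\emptyset$. Replace $K$ by an
inclusionwise minimal polytope with integer vertices that lies in $K$ and has
the property. We bound its number of vertices.

Let $(t,x)$ be a vertex. The convex hull of the other lattice points of $K$
lacks the property. Hence $t\in R$, and $(t,x)$ is the only lattice point of $K$
above $t$. By Lemma \ref{lemma:classes}, it is enough to bound the cardinality
of a set $T$ of such points $t$ that lie in one class of $R$. For distinct
$t,t'\in T$ we have $2t-t'\in R$, so we can fix
\[
a(t,t')\in\Z^n\quad\text{with}\quad(2t-t',\,a(t,t'))\in K.
\]

A \emph{sheet} is a pair $(U,\xi)$, where $U\subseteq\R^n$ is a rational linear
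subspace and $\xi:T\to\Z^n$ is any map. It \emph{captures} the ordered pair
$(t,t')$ if
\[
a(t,t')\in2\xi(t)-\xi(t')+U.
\]
In that case, for every $x'\in\xi(t')+U$,
\begin{equation}\label{eq:mid}
\tfrac12(t',x')+\tfrac12\big(2t-t',a(t,t')\big)=(t,x)
\quad\text{with}\quad x\in\xi(t)+U.
\end{equation}
The size of a sheet is the largest size of a basis vector of $U$ or of a value
of $\xi$.

\smallskip
\emph{Claim. Let $(U,\xi)$ be a sheet of size $\poly(\ell)$. There are a set
$T'\subseteq T$ with $|T'|\ge\sqrt{|T|}/\poly(\ell)$, and a bounded number of
sheets on $T'$ of smaller dimension and of size $\poly(\ell)$, which together
capture every pair in $T'$ that $(U,\xi)$ captures.}
\smallskip

Put $K_t=\{x\in\xi(t)+U:(t,x)\in K\}$. Suppose first that $K_t=\emptyset$ for at
least half of the points of $T$. For these points, let $\delta(t)>0$ be the
$\ell_\infty$-distance between $\{t\}\times(\xi(t)+U)$ and $K$. It is the value
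of a linear program in fixed dimension whose inequalities have size
$\poly(\ell)$ each. So $\lfloor\log_2\delta(t)\rfloor$ takes $\poly(\ell)$
values. Let $T'$ be a largest set on which it is constant. If $(t,t')$ is
captured, then \eqref{eq:mid} and the convexity of $K$ give
$\delta(t)\le\delta(t')/2$. Thus no pair in $T'$ is captured, and no new sheet
is needed.

Otherwise the set $T_1=\{t\in T:K_t\ne\emptyset\}$ contains at least half of
$T$. If $U=0$, then $(t,\xi(t))$ is the vertex above $t$ for every $t\in T_1$. A
vertex is not the midpoint of two distinct points of $K$. By \eqref{eq:mid}, no
pair in $T_1$ is captured, and we take $T'=T_1$.

Now let $U\ne0$, and consider the digraph of captured pairs on $T_1$. If every
outdegree is at most $\sqrt{|T_1|}$, Tur\'an's theorem gives an independent set
with at least $\sqrt{|T_1|}/3$ elements, which we take as $T'$. Otherwise, let
$T'$ be the set of outneighbors of a point $t_0$ of larger outdegree.

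The polytope $K_{t_0}$ has at most one lattice point. Apply Lemma
\ref{lemma:flat}, with $\mu=1$, to $K_{t_0}-\xi(t_0)$ in the lattice
$U\cap\Z^n$. Alternative (1) is impossible. So there is a form $f$ with
$f(U\cap\Z^n)=\Z$, which we extend to an integer form on $\R^n$, that varies by
at most $\omega$ on $K_{t_0}$. For $t\in T'$, equation \eqref{eq:mid} gives
$\frac12(K_t+a(t_0,t))\subseteq K_{t_0}$. Hence there is an integer $e(t)$ with
\[
f(K_t)\subseteq[e(t),\,e(t)+2\omega+1].
\]
Let $(t,t')$ be a captured pair in $T'$, and take $x'\in K_{t'}$. Then
$a(t,t')=2x-x'$ for some $x\in K_t$, and therefore
\[
f(a(t,t'))=2e(t)-e(t')+j\quad\text{for an integer $j$ with }|j|\le4\omega+2.
\]
Choose $u\in U\cap\Z^n$ with $f(u)=1$. For each integer $j$ in this range define
\[
\xi_j(t)=\xi(t)+\big(e(t)+j-f(\xi(t))\big)u\qquad(t\in T').
\]
For the value of $j$ that belongs to $(t,t')$, the vector
$a(t,t')-2\xi_j(t)+\xi_j(t')$ lies in $U$, and $f$ vanishes on it. So the sheet
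$(U\cap\ker f,\xi_j)$ captures the pair. The form $f$, the vector $u$ and the
integers $e(t)$ can all be taken of size $\poly(\ell)$. This proves the claim.

\smallskip
Start with the sheet $(\R^n,0)$, which captures all pairs. Repeatedly apply the
claim to one sheet of the current list, replace it by the new sheets, and
replace $T$ by $T'$. Every pair in the current $T$ remains captured. The sheets
form a tree of depth at most $n$ and bounded degree. So their sizes stay
polynomial, and the list is empty after a bounded number of steps. At that
moment $|T|\le1$. Each step satisfies $|T|\le(\poly(\ell)|T'|)^2$, so the
original set $T$ has $\poly(\ell)$ elements.
\end{proof}

\begin{theo}\label{theo:small}
Assume that $n$ and $r$ are fixed and $\sigma_r<\infty$. Then
$\tau\le\poly(L+\sigma_r)$, for any numbers of continuous variables and
objectives.
\end{theo}

\begin{proof}
Take a shortest description. Split each of its polyhedra into relatively open
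cells, and discard those without mixed integer points. By the Hermite normal
form, the mixed integer points in the affine hull of a cell are parametrized by
some $\Z^a\times\R^b$, through an affine bijection of polynomial size. We may
thus assume that each of the polynomially many polyhedra $R\subset\R^{a+b}$ is
open. It is enough to find, for each pair $(R,\varphi)$, a set $V$ of
$\poly(L+\sigma_r)$ basic solutions that \emph{covers} every $t\in
R\cap(\Z^a\times\R^b)$, in the sense that $\varphi(t)\in C(F\cap\conv V)$.

We first discretize. For any set $V$ of basic solutions, the polytope
$\{(x,Cw):w=(x,y)\in\conv V\}$ is defined by inequalities of size $\poly(L)$
each. Fix the first $a$ coordinates of $t$ at integers. The points of $R$ that
$V$ does not cover then form a bounded open subset of $\R^b$, because we remove
one closed polyhedron for each of finitely many $x$. This subset is a Boolean
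combination of halfspaces of size $\poly(L+\sigma_r)$. By Lemma
\ref{lemma:grid}, there is an integer $Q$ of size $\poly(L+\sigma_r)$,
\emph{independent of $V$}, such that it suffices to cover $R\cap(\Z^a\times
Q^{-1}\Z^b)$. After scaling the last $b$ coordinates and tightening the strict
inequalities, we only have to cover the lattice points of a polytope $R$.

Apply Lemma \ref{lemma:cover} to the convex set
\[
K=\{(t,x):t\in R,\ \varphi(t)=Cw\text{ for some }w=(x,y)\in P\}.
\]
Its hypothesis holds because $\varphi(t)\in Y_E$ for every lattice point $t$ of
$R$. We obtain a set $W$ of polynomially many lattice points of $K$. For each of
them choose a corresponding $w$, and put into $V$ at most $d+1$ basic solutions
whose convex hull contains $w$. Every lattice point $t$ of $R$ has a lattice
point $(t,x)\in\conv W$ above it. The same convex combination of the chosen
solutions $w$ has integer part $x$ and value $\varphi(t)$. So $V$ covers $t$.
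\end{proof}

\section{An algorithm for a kernel of MOMILP}\label{sec:algorithm}

Theorem \ref{theo:small} does not say how to find a small kernel when no
description is known. We now give an algorithm for this task. In this section
$k$ is fixed, and so is $n$, except in Theorem \ref{theo:explicit}. Put $N=n+k$.

Compute an integer $M$ with $\|Cw\|_\infty<M$ on $P$, and let
\begin{align*}
K&=\{(x,z)\in\R^N:-M\one\le z\le Cw\text{ for some }w=(x,y)\in P\},\\
S&=\{z\in\R^k:(x,z)\in K\text{ for some }x\in\Z^n\}.
\end{align*}
For a set $V$ of basic solutions, define $K(V)$ and $S(V)$ in the same way, with
$\conv V$ in place of $P$. Then $V$ is a kernel if and only if $S(V)=S$. The
polytope $K(V)$ is the convex hull of at most $2^k|V|$ points of size
$\poly(L)$.

If $V$ is not a kernel, some efficient point lies outside the closed set $S(V)$.
The points slightly below it show that $S\setminus S(V)$ has nonempty interior.
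Both $S$ and $S(V)$ are finite unions of polytopes whose inequalities have size
$\poly(L)$, independently of $V$. By Lemma \ref{lemma:grid}, we can multiply $C$
and $M$ once by an integer of size $\poly(L)$ so that, for every set $V$ of
basic solutions,
\begin{equation}\label{eq:grid}
V\text{ is a kernel}\iff S\cap\Z^k\subseteq S(V).
\end{equation}

To \emph{insert} a lattice point $(x,z)\in K$ means to find $w$ in the slice of
$x$ with $Cw\ge z$, and to add to $V$ at most $d+1$ basic solutions of that
slice whose convex hull contains $w$. Afterwards $(x,z)\in K(V)$.

Inserting only the missing points, one at a time, could take exponentially many
steps. We therefore extrapolate from the missing points found so far. A point
$z$ may have exponentially many integer vectors $x$ above it, and we do not know
which one a small kernel uses. The next lemma deals with all the choices at
once.

\begin{lemma}\label{lemma:expand}
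Given $z_0,\dots,z_s\in S\cap\Z^k$ with $s\le N$, one can compute in time
$\poly(L)$ a set $W(z_0,\dots,z_s)\subseteq K\cap\Z^N$ of bounded cardinality
with the following property. Let $p_i=(x_i,z_i)$ be any lattice points with
$\Pi_3(p_0,\dots,p_s)\subseteq K$, and let $(x,z)$ be a lattice point of
$\Pi_2(p_0,\dots,p_s)$. Then $\conv W(z_0,\dots,z_s)$ contains a lattice point
$(\tilde x,z)$.
\end{lemma}

\begin{proof}
Let
\[
\Sigma=\big\{(x_0,\dots,x_s)\in\R^{n(s+1)}:
\Pi_3\big((x_0,z_0),\dots,(x_s,z_s)\big)\subseteq K\big\}.
\]
Using one copy of the continuous variables for each corner, we write $\Sigma$ as
a projection of a polytope of size $\poly(L)$. Apply Corollary \ref{coro:flats}
with $\mu=4n$, and consider one of the tuples $(u;b_1,\dots,b_e)$. Write
$u=(\bar x_0,\dots,\bar x_s)$ and $\bar p_i=(\bar x_i,z_i)$, and put
$\bar\Pi_c=\Pi_c(\bar p_0,\dots,\bar p_s)$. Each $b_j$ consists of $s+1$ blocks
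in $\Z^n$. Among all these blocks choose a basis $v_1,\dots,v_m$ of the subspace
$U\subseteq\R^n$ that they span. We put into $W$ the lattice points
\begin{equation}\label{eq:points}
q+\sum_{l=1}^m\theta_l(v_l,0),\qquad q\text{ a corner of }\bar\Pi_2,\quad
\theta\in\{0,1\}^m.
\end{equation}

These points lie in $K$. Indeed, let $v_l$ be block $i$ of $b_j$. Since
$u+4nb_j\in\Sigma$, we have $\bar p_i+4n(v_l,0)\in K$. Every $q\in\bar\Pi_2$ can
be written as $\frac14\bar p_i+\frac34q'$ with $q'\in\bar\Pi_3\subseteq K$.
Hence $q+n(v_l,0)\in K$. As $m\le n$, each point \eqref{eq:points} is a convex
combination of $q$ and the points $q+n(v_l,0)$.

Now let $p_0,\dots,p_s$ and $(x,z)$ be as in the statement. Then
$(x_0,\dots,x_s)$ is a lattice point of $\Sigma$, so it lies in
$u+\lin(b_1,\dots,b_e)$ for one of the tuples. For this tuple, $x_i-\bar x_i\in
U$ for all $i$. The coefficients that express $(x,z)$ as a point of
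$\Pi_2(p_0,\dots,p_s)$ give a point $(\bar x,z)\in\bar\Pi_2$ with $x-\bar x\in
U$. Write $x-\bar x=\sum\beta_lv_l$ and put
\[
\tilde x=x-\sum_l\lfloor\beta_l\rfloor v_l
=\bar x+\sum_l(\beta_l-\lfloor\beta_l\rfloor)v_l.
\]
The first expression shows that $\tilde x$ is integral. The second shows that
$(\tilde x,z)$ lies in the convex hull of the points \eqref{eq:points}.
\end{proof}

\begin{algo}[Kernel of a MOMILP]\label{alg:kernel}\mbox{}

\noindent\textbf{Input:} $P$ and $C$, scaled so that \eqref{eq:grid} holds.

\noindent\textbf{Step 1 (Initialization).} Let $V$ consist of one basic
solution, and let $T=\emptyset$.

\noindent\textbf{Step 2 (Covering test).} Look for $z\in S\cap\Z^k$ outside
$S(V)$. If there is none, stop. Otherwise add $z$ to $T$.

\noindent\textbf{Step 3 (Extrapolation).} For all $s\le N$ and all
$z_0,\dots,z_s\in T$, insert the points of $W(z_0,\dots,z_s)$. Go to Step 2.

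\noindent\textbf{Output:} $V$.
\end{algo}

\begin{theo}\label{theo:kernel}
Assume that $n$ and $k$ are fixed. Algorithm \ref{alg:kernel} computes a kernel
in time $\poly(L+\tau)$.
\end{theo}

\begin{proof}
For Step 2, apply Theorem \ref{theo:kannan} to $K(V)$ and $B=[-M,M]^k$. For each
$N_i$, solve the system
\[
w=(x,y)\in P,\qquad-M\one\le z\le Cw,\qquad(z,u)\in N_i,
\]
with $x$, $z$ and $u$ integral, by Theorem \ref{theo:lenstra}. Thus $|V|$ and
the time of an iteration are polynomial in $L+|T|$. By \eqref{eq:grid}, the
output is a kernel. It remains to bound $|T|$.

Fix a kernel $V^*$ consisting of at most $(d+1)\tau$ basic solutions. Lemma
\ref{lemma:classes} partitions the lattice points of $K(V^*)$ into
$\poly(L+\tau)$ classes. Since $S(V^*)=S$, we can choose for every $z\in T$ a
lattice point $(x,z)\in K(V^*)$. Consider the chosen points in one class, in the
order in which they arise.

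At a given moment, let $p_0,\dots,p_s$ be an affine basis of the points of this
class that have arisen, chosen among them so that its simplex has the largest
$s$-dimensional volume. Then $\Pi_3(p_0,\dots,p_s)\subseteq K(V^*)\subseteq K$.
By Lemma \ref{lemma:expand} and Step 3, every lattice point of
$\Pi_2(p_0,\dots,p_s)$ has its last $k$ coordinates in $S(V)$ from then on. So
the next point $p$ of the class is not in $\Pi_2(p_0,\dots,p_s)$.

Either $p$ lies outside the affine hull of $p_0,\dots,p_s$, or
$p=p_0+\sum\lambda_i(p_i-p_0)$ with some $|\lambda_i|>2$. In the first case the
dimension grows, which happens at most $N$ times. In the second, replacing $p_i$
by $p$ more than doubles the volume. The volume of a lattice simplex in $K$ lies
between $1/N!$ and $2^{\poly(L)}$. Hence each class receives $\poly(L)$ points,
and $|T|\le\poly(L+\tau)$.
\end{proof}

If we compare with explicit kernels instead, the number of integer variables
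need not be fixed.

\begin{theo}\label{theo:explicit}
Assume that $k$ is fixed, and that an oracle solves mixed integer linear systems
with at most $n+k$ integer variables. For arbitrary $n$ and $d$, one can compute
an explicit kernel with $\poly(L+\tau_0)$ time and oracle calls. Within the same
bound one can partition $Y_E$ into relatively open polyhedra, each given with an
integer vector whose slice attains all its points.
\end{theo}

\begin{proof}
Let $V_x$ be the set of points of $V$ with integer part $x$, and put
$S_0(V)=\bigcup_xS(V_x)$. This is a union of at most $|V|$ polytopes in $\R^k$.
The argument for \eqref{eq:grid} shows that, after scaling, $V$ is an explicit
kernel if and only if $S\cap\Z^k\subseteq S_0(V)$.

Modify Algorithm \ref{alg:kernel} as follows. In Step 2, form the arrangement of
the facets of the polytopes $S(V_x)$, and ask the oracle for a point of
$S\cap\Z^k$ in each cell outside $S_0(V)$ until one is found. In Step 3, for
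$s\le k$ and $z_0,\dots,z_s\in T$, ask for a single $x\in\Z^n$ such that
$(x,q)\in K$ for all corners $q$ of $\Pi_2(z_0,\dots,z_s)$. If there is one,
insert these points. Afterwards $\Pi_2(z_0,\dots,z_s)\subseteq S_0(V)$.

Let $V^*$ be an explicit kernel of at most $(d+1)\tau_0$ basic solutions. Apply
Lemma \ref{lemma:classes} to each polytope $S(V^*_x)$, and assign every $z\in T$
to a class that contains it. For points of one class the query in Step 3 is
feasible. So the volume argument of Theorem \ref{theo:kernel}, now in $\R^k$,
gives $|T|\le\poly(L+\tau_0)$.

Finally, $Y_E$ is the set of maximal points of the union of the polytopes
$C(\conv V_x)$. Compute the inequalities of these polytopes and of the sets that
they dominate. The cells of the resulting arrangement that lie in $Y_E$ form the
partition.
\end{proof}

\section{A short description for any number of objectives}\label{sec:many}

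We now let $k$ be arbitrary. The Helly number of $\Z^n\times\R^d$ is $(d+1)2^n$
\cite{hoffman79,aw12}, and Helly's theorem is known to limit the number of
objectives needed to decide Pareto optimality in convex problems \cite{en02}.
Since $d$ is not fixed, we need a version in which it is replaced by the
dimension of the efficient set. For $I\subseteq\{1,\dots,k\}$, let $C_I$ and
$z_I$ be the corresponding rows and coordinates.

\begin{lemma}\label{lemma:helly}
Assume that $\dim Y_E\le r$ and that no $w\in F$ satisfies $Cw>z$. Then there is
a set $I$ with $|I|\le(r+1)2^n$ such that no $w\in F$ satisfies $C_Iw>z_I$.
\end{lemma}

\begin{proof}
Let $I$ be a minimal set for which no $w\in F$ satisfies $C_Iw>z_I$, and ignore
the other coordinates. Let $Y\subset\R^I$ be the projection of $Y_E$. Every
point of $Y$ is a value, and every value lies below a point of $Y$.

We construct disjoint nonempty sets $J_1,J_2,\ldots\subseteq I$ with at most
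$r+1$ elements each, and points $v^1,v^2,\dots$, changing $z$ on the way. Write
$J_{\le a}=J_1\cup\dots\cup J_a$ and $Y_a=\{v\in Y:v>z\text{ on }J_{\le a-1}\}$.
After $l$ steps, with $G=I\setminus J_{\le l}$, the following will hold.
\begin{enumerate}
\item[(a)] No $v\in Y$ satisfies $v>z$.
\item[(b)] For each $i\in G$, some $v\in Y$ satisfies $v>z$ on
$I\setminus\{i\}$.
\item[(c)] For each $a\le l$, the point $v^a$ lies in the closure
$\overline{Y_a}$, equals $z$ on $J_a$, and satisfies $v^a>z$ on $I\setminus
J_{\le a}$.
\end{enumerate}
For $l=0$ this follows from the choice of $I$. Suppose that $G\ne\emptyset$. In
the next step only $z_G$ changes. Let $Z\subseteq\R^G$ be the set of vectors
that can replace $z_G$ without destroying (b) and (c). It is open, and it is
closed under decreasing coordinates. By (b), $Y_{l+1}$ is nonempty, so
\[
\psi(\zeta)=\max_{v\in\overline{Y_{l+1}}}\ \min_{i\in G}\,(v_i-\zeta_i)
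\]
is a continuous function on $\R^G$. Condition (a) holds with $\zeta$ in place of
$z_G$ if and only if $\psi(\zeta)\le0$. In particular $\psi(z_G)\le0$. Therefore
$\zeta+\psi(\zeta)\one\in Z$ for all $\zeta$ in a neighborhood of $z_G$.

Consider the vectors $v_G+\eta+\beta\one$, where $v\in\overline{Y_{l+1}}$,
$\beta\in\R$, and $\eta\in\R^G$ has at least $r+2$ zero coordinates. They lie in
finitely many affine spaces of dimension at most $r+(|G|-r-2)+1<|G|$. Choose
$\zeta$ in the above neighborhood and not of this form. Replace $z_G$ by
$\zeta+\psi(\zeta)\one$, and let $v^{l+1}$ attain the maximum in $\psi(\zeta)$.
Then $v^{l+1}\ge z$ on $G$. Equality holds on a nonempty set $J_{l+1}$, which
has at most $r+1$ elements by the choice of $\zeta$. The new $z_G$ lies in $Z$
and has $\psi(z_G)=0$, so (a)--(c) hold for $l+1$.

The construction ends with $G=\emptyset$, so that $|I|\le(r+1)l$. There are
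finitely many slices. Hence each $v^a$ is a limit of points of $Y_a$ that are
values of one slice, say that of $x^a$. By compactness, $v^a$ is a value of this
slice too. Suppose that $l>2^n$. Then $x^a\equiv x^{a'}\pmod 2$ for some $a<a'$.
Take a value $v'\in Y_{a'}$ of the slice of $x^{a'}$, very close to $v^{a'}$. On
$J_{\le a'-1}$ we have $v^a\ge z$ and $v'>z$. On the other coordinates we have
$v^a>z$ and $v^{a'}\ge z$. Thus $\frac12(v^a+v')>z$. By the congruence, this
midpoint is the value of a feasible solution, which contradicts (a). So
$l\le2^n$.
\end{proof}

A few weighted sums will be used to break ties.

\begin{lemma}\label{lemma:generic}
Fix $r$. In polynomial time one can compute a $(2r+1)\times k$ matrix $\Gamma$
of positive integers that is injective on $Y_E$ if $\dim Y_E\le r$.
\end{lemma}

\begin{proof}
By Section \ref{sec:problem}, $Y_E$ lies in a finite union of affine spaces of
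dimension at most $r$ and size $\poly(L)$. So a nonzero difference of efficient
points lies in the column space of an integer $k\times e$ matrix $D$ of rank
$e\le2r+1$ and size $\poly(L)$. Compute an integer $H$ of size $\poly(L)$ that
exceeds by more than $1$ the absolute value of every minor of every matrix of
this size. Put $\Gamma_{lj}=H^{j(k+1)^{l-1}}$. If $D_j$ denotes row $j$ of $D$,
the determinant of the first $e$ rows of $\Gamma D$ is
\[
\sum_{j_1,\dots,j_e}\det(D_{j_1},\dots,D_{j_e})\,
H^{j_1+j_2(k+1)+\dots+j_e(k+1)^{e-1}}.
\]
The exponents are distinct and some coefficient is nonzero. By the choice of
$H$, the highest nonzero term exceeds the sum of the others in absolute value.
So $\Gamma D$ has rank $e$.
\end{proof}

Let $\mathcal I$ be the family of subsets of $\{1,\dots,k\}$ with at most
$(r+1)2^n$ elements. For $I\in\mathcal I$, let $C^I$ consist of the rows of
$C_I$ and of $\Gamma C$. \emph{Subproblem $I$} is \eqref{eq:problem} with $C^I$
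in place of $C$. For fixed $n$ and $r$ there are polynomially many subproblems.
Each has polynomial size and a bounded number of objectives.

\begin{lemma}\label{lemma:sub}
Assume that $\dim Y_E\le r$.
\begin{enumerate}
\item Every nondominated solution of a subproblem lies in $X_E$, and every
kernel of \eqref{eq:problem} is a kernel of every subproblem.
\item For every $w^*\in X_E$ there is $I\in\mathcal I$ such that $w\in F$ and
$C^Iw\ge C^Iw^*$ imply $Cw=Cw^*$. In particular, $w^*$ is nondominated in
subproblem $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Cw'$ dominates $Cw$, then $C^Iw'$ dominates $C^Iw$, because $\Gamma$ is
positive. Moreover, $Cw$ determines $C^Iw$. This proves (1).

For (2), let $g$ be the sum of the rows of $\Gamma C$. Adding the objective $g$
to \eqref{eq:problem} changes neither $X_E$ nor the dimension of the efficient
set. Let $\varepsilon>0$. No feasible $w$ has $Cw\ge Cw^*$ and $gw\ge
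gw^*+\varepsilon$. By compactness, there is $\eta>0$ such that no feasible $w$
has
\[
Cw>Cw^*-\eta\one\quad\text{and}\quad gw>gw^*+\varepsilon.
\]
Lemma \ref{lemma:helly} gives $I\in\mathcal I$ such that no feasible $w$ has
$C_Iw\ge C_Iw^*$ and $gw>gw^*+\varepsilon$. Some $I$ occurs for arbitrarily
small $\varepsilon$. For this $I$,
\begin{equation}\label{eq:g}
w\in F,\quad C_Iw\ge C_Iw^*\quad\Longrightarrow\quad gw\le gw^*.
\end{equation}
Now let $w\in F$ satisfy $C^Iw\ge C^Iw^*$, and take $w'\in X_E$ with $Cw'\ge
Cw$. Then $\Gamma Cw'\ge\Gamma Cw\ge\Gamma Cw^*$. By \eqref{eq:g}, applied to
$w'$, these three vectors are equal. The positivity of $\Gamma$ gives $Cw'=Cw$,
and its injectivity on $Y_E$ gives $Cw'=Cw^*$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{theo:main}
Fix $n$ and $r$. There are a constant $r'$ and an algorithm with the following
property. Given a problem \eqref{eq:problem} with $\dim Y_E\le r$, and with any
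numbers of continuous variables and objectives, the algorithm computes in time
$\poly(L+\tau)$:
\begin{enumerate}
\item a kernel;
\item bounded systems of weak and strict linear inequalities, each with at most
$r'$ integer variables, such that $X_E$ is the union of the projections of their
solution sets;
\item a description of $Y_E$ of order $r'$.
\end{enumerate}
In particular, if $Y_E$ has a description of order $r$ and size $\sigma$, the
algorithm applies and runs in time $\poly(L+\sigma)$.
\end{theo}

\begin{proof}
For every $I\in\mathcal I$, compute a kernel $V_I$ of subproblem $I$ with
Algorithm \ref{alg:kernel}. By Lemma \ref{lemma:sub}(1) and Theorem
\ref{theo:kernel}, this takes time $\poly(L+\tau)$. By Lemma \ref{lemma:sub}(2),
the union of the sets $V_I$ is a kernel of \eqref{eq:problem}. This gives (1).

For (2), fix $I$. Let $k'$ be the number of rows of $C^I$, and let
$B\subset\R^{k'}$ be a box containing $C^I(P)$. In fixed dimension we compute
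the polytopes
\begin{align*}
\Delta&=\conv\{(x,C^Iw):w=(x,y)\in V_I\},\\
\widehat K&=\{(x,z,\varepsilon)\in\R^n\times B\times[0,1]:
\exists\,z'\ge z,\ (x,z')\in\Delta,\ \one^{\top}(z'-z)\ge\varepsilon\}.
\end{align*}
Since $V_I$ is a kernel, a point $z\in B$ is dominated by no value of subproblem
$I$ if and only if, for arbitrarily small $\varepsilon>0$, there is no
$x\in\Z^n$ with $(x,z,\varepsilon)\in\widehat K$.

Apply Theorem \ref{theo:kannan} to $\widehat K$ and $B\times[0,1]$. The
polyhedra $N_i$ are bounded, so only finitely many pairs $(i,u)$ occur. The
condition therefore says that, for some pair $(i,u)$, we have
$(z,\varepsilon,u)\in N_i$ for arbitrarily small $\varepsilon>0$. Let $\overline
N_i$ be obtained from $N_i$ by making all inequalities weak. By convexity, $w$
is nondominated in subproblem $I$ if and only if, for some $i$, there are
$\varepsilon$ and an integer vector $u$ with
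\begin{equation}\label{eq:system}
w\in F,\qquad\varepsilon>0,\qquad(C^Iw,\varepsilon,u)\in N_i,\qquad
(C^Iw,0,u)\in\overline N_i.
\end{equation}
By Lemma \ref{lemma:sub}, the systems \eqref{eq:system}, over all $I$ and $i$,
give (2).

For (3), take each system \eqref{eq:system} and each choice of at most $n+k'+1$
points $w_j\in V_I$. Substitute $w=\sum\lambda_jw_j$, with $\lambda\ge0$ and
$\sum\lambda_j=1$, and keep the integer part $x$ of $w$ as a variable. We obtain
a bounded, partially open polyhedron in the boundedly many variables
$(x,u,\lambda,\varepsilon)$, with the map $\varphi=\sum\lambda_jCw_j$. By (2),
all the points described in this way are efficient.

Conversely, let $w^*\in X_E$, and choose $I$ as in Lemma \ref{lemma:sub}(2).
Since $V_I$ is a kernel, $(x,C^Iw^*)\in\Delta$ for some $x\in\Z^n$. By
Carath\'eodory's theorem, some convex combination $w$ of at most $n+k'+1$ points
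of $V_I$ has integer part $x$ and satisfies $C^Iw=C^Iw^*$. This $w$ satisfies
\eqref{eq:system} for some $i$, $\varepsilon$ and $u$, and $Cw=Cw^*$.

The last assertion follows from Theorem \ref{theo:small}, since a description of
order $r$ also implies $\dim Y_E\le r$.
\end{proof}

\begin{coro}\label{coro:delay}
Fix $n$ and $r$, and assume that $\dim Y_E\le r$. The integer parts of all
nondominated solutions can be listed in lexicographic order with delay and space
$\poly(L+\tau)$. In time $\poly(L+\tau)$ one can compute the supremum of a
linear function over $X_E$, and a solution attaining it if there is one. If
$\sigma_r<\infty$, these bounds are polynomial in $L+\sigma_r$.
\end{coro}

\begin{proof}
By Theorems \ref{theo:main}(2) and \ref{theo:lenstra}, we can decide whether
$X_E$ meets a given polyhedron, and find a common point. To list the integer
parts, bisect boxes in $\Z^n$, one coordinate after another, and discard those
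that contain none, as in \cite{bp07,dhk09}. The search tree has depth
$\poly(L)$, and every box that is kept leads to an output.

The supremum is the value of a linear program obtained from one of the systems
by fixing its integer variables and making its inequalities weak. So it has
polynomial size, and it is found by bisection and continued fractions. One more
test decides whether it is attained.
\end{proof}

\begin{remark}
The hypothesis on $\dim Y_E$ is automatic if $k$ or $d$ is fixed. For $d=0$ we
have $\dim Y_E=0$ and $\tau\le\poly(L)$, so Corollary \ref{coro:delay} contains
the polynomial delay theorem of \cite{bp07}. For $k=1$ we have $\tau=1$, and the
bound is polynomial in $L$, as in \cite{lenstra83}. For linear programs with $k$
fixed, it is polynomial in $L$ and the number of efficient vertices, as in
\cite{bm15}.
\end{remark}

\section{Limits of the results}\label{sec:limits}

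The number of integer variables has to be fixed in Theorem \ref{theo:main},
unless P$=$NP, because the efficient set of a single-objective problem is one
point. The dependence on $\sigma$ is also unavoidable. For the linear programs
with exponentially many efficient vertices given by \cite{murty80}, $\tau$ is
exponential. By Theorem \ref{theo:small}, their efficient sets have no
descriptions of fixed order and polynomial size.

The tasks in Corollary \ref{coro:delay} can have short answers even when $\tau$
is large. Nevertheless, their complexity cannot be bounded by a polynomial in
$L$ alone, unless P$=$NP. The proof uses the standard way of writing a piecewise
linear function as a difference of convex functions.

\begin{theo}
For problems \eqref{eq:problem} with two objectives and one binary variable $x$,
it is NP-hard to decide whether some nondominated solution has $x=1$.
\end{theo}

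\begin{proof}
Take a 3-CNF formula in $m$ variables. For $t\in[0,1]$, put $t_1=t$ and
$t_{i+1}=\min\{2t_i,2-2t_i\}$. Give the two literals of variable $i$ the values
$\pm(t_i-\frac12)$. Let $\Phi(t)$ be the minimum, over the clauses, of the
largest value of a literal in the clause, minus $2^{-m-1}$. If $\Phi(t)\ge0$,
the signs of the numbers $t_i-\frac12$ give a satisfying assignment. Conversely,
solving backwards from $t_{m+1}=\frac12$ realizes any sign pattern with all
$|t_i-\frac12|\ge2^{-m-1}$. So the formula is satisfiable if and only if
$\Phi(t)\ge0$ for some $t$.

The function $\Phi$ is computed from $t$ by a circuit of polynomial size with
constants, sums, multiples and maxima. Use the identity
\[
\max\{g-h,\ g'-h'\}=\max\{g+h',\ g'+h\}-(h+h')
\]
gate by gate. It gives $\Phi=g-h$, where $g$ and $h$ are computed by such a
circuit with nonnegative multipliers only. Upper bounds on $g(t)$ and $h(t)$ can
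therefore be expressed by linear inequalities, with one bounded continuous
variable per gate.

Let $M$ be an integer of polynomial size that exceeds $|g|$, $|h|$ and their
Lipschitz constants on $[0,1]$. Maximize $(v+Mt,\ v-Mt)$ subject to
\[
0\le t\le1,\qquad v\ge-M,\qquad v+g(t)\le2Mx,\qquad v+h(t)\le2M(1-x).
\]
The value of $(t',v')$ is at least that of $(t,v)$ if and only if $v'-v\ge
M|t'-t|$. So the nondominated solutions are those with $v=\max\{-g(t),-h(t)\}$.
One of them has $x=1$ if and only if $g(t)-h(t)\ge0$ for some $t$.
\end{proof}

Finally, our results concern complexity only. The degrees of the polynomials,
especially in Lemma \ref{lemma:cover}, are very large, and the algorithms have
not been implemented. We also leave open whether the order $r'$ of the computed
description can be taken equal to $r$.

\end{document}
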